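# Action Model Synthesis without Action Parameters: NP-Completeness and Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

When a log records states and action names but no action arguments, a learner must find a lifted action together with a grounding for every observed transition. Balyo et al. (2024) proved that doing so with $k$ parameters is at least as hard as graph isomorphism, and left NP-hardness open.

We settle this question and obtain tight bounds. Fix a set of untyped predicates of maximum arity $r$. The problem is polynomial for $r\le 1$. For $r\ge2$ it is NP-complete, already for two transitions. For $r\ge 2$ and $n$ objects, exhaustive search takes time $2^{O(k^r)}n^k$ up to a polynomial factor, and under the Exponential Time Hypothesis both exponents have optimal order. Our main result concerns the smallest possible number of parameters. For $m$ transitions, it can be approximated within a factor $O(m)$ in polynomial time, but for $r\ge2$ the factor $m^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$.

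If the predicates are part of the input, NP-completeness starts at two parameters, even with unary predicates. The best polynomial-time approximation factor for inputs of size $|I|$ is then $|I|^{1-o(1)}$, unless P = NP.

## 1 Introduction

Domain-independent planners need a symbolic description of the available actions. Domain model acquisition aims to derive this description from observed behaviour. Many methods assume that each observed step names the objects to which the action was applied, although logs often omit them.

Balyo et al. (2024) formulated the task without this assumption. Their input consists of fully observed states and action names. Their algorithm L1 tries increasing numbers $k$ of parameters and uses a SAT solver to search for effects and groundings. They showed that the problem for a given $k$ is in NP and is graph isomorphism hard. To our knowledge, no stronger lower bound has appeared since. Reiter, Gebler, and Geffner (2026), who study the same task, still cite this one.

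That bound leaves much room. It does not exclude a quasi-polynomial algorithm, and it says nothing about a learner that may use more parameters than necessary.

In this paper, we address both points. The table summarises the results for untyped predicates. Here $m$ is the number of transitions, $n$ the number of objects, and $|I|$ the input size. Running times omit polynomial factors.

| Predicates | Question | Upper bound | Lower bound |
|---|---|---|---|
| part of the input | Does any action fit? | P | |
| fixed, arity $\le1$ | Do $k$ parameters suffice? | P | |
| fixed, maximum arity $r\ge2$ | Do $k$ parameters suffice? | NP | NP-hard for $m=2$ |
| | Running time | $2^{O(k^r)}n^k$ | no $2^{o(k^r)}\lvert I\rvert^{O(k)}$ and no $f(k)\lvert I\rvert^{o(k)}$, under ETH |
| | Approximation factor | $O(m)$ | $m^{1-\varepsilon}$ is NP-hard |
| part of the input | Approximation factor | $O(\lvert I\rvert)$ | $\lvert I\rvert^{1-\varepsilon}$ is NP-hard |

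The NP-hardness proof is short. Most of the work goes into the factor $m^{1-\varepsilon}$ (Theorem 4). With a single binary predicate, nothing ties a parameter to an intended role, and an action can split, merge and reuse parameters in many ways. We limit this reuse by building the states from a non-malleable extractor.

## 2 Preliminaries

A *vocabulary* $\mathcal P$ is a finite set of predicates with given arities. A *fact* is a predicate applied to objects from a finite nonempty set $\mathit{Obj}$. A *state* is a set of facts. When only one predicate is used, we identify facts with tuples. We write $[k]=\{1,\dots,k\}$.

An *action schema* has a set of parameters and sets $\mathit{pre}$, $\mathit{add}$ and $\mathit{del}$ of atoms over those parameters. A *substitution* $\sigma$ maps parameters to objects and need not be injective. The image of a set $A$ of atoms is $A\sigma$. If $\mathit{pre}\,\sigma\subseteq S$, the grounded action turns $S$ into $(S\setminus\mathit{del}\,\sigma)\cup\mathit{add}\,\sigma$.

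We work with a single object type. Since this is a special case of the typed problem, all lower bounds apply to the typed problem too.

To *approximate* a minimum within a factor $\alpha$ is to compute a number between that minimum and $\alpha$ times it. The *Exponential Time Hypothesis* (ETH) states that 3-SAT with $\nu$ variables needs time $2^{\Omega(\nu)}$ (Impagliazzo and Paturi 2001). The *Boolean rank* of a 0/1 matrix is the least number of all-ones submatrices, or *rectangles*, that cover its ones. It equals the minimum biclique cover size of the corresponding bipartite graph.

Besides classical NP-completeness results (Garey and Johnson 1979), we use the following.

- **(F1)** Under ETH, no algorithm decides whether an $L$-vertex graph has a $\kappa$-clique in time $f(\kappa)L^{o(\kappa)}$, for any computable $f$ (Chen et al. 2006).
- **(F2)** For every $\varepsilon>0$, approximating the minimum biclique cover size of an $L$-vertex bipartite graph within $L^{1-\varepsilon}$ is NP-hard (Chalermsook et al. 2014).
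- **(F3)** For every $\varepsilon>0$, approximating the chromatic number $\chi$ of an $L$-vertex graph within $L^{1-\varepsilon}$ is NP-hard (Zuckerman 2007). The fractional chromatic number satisfies $\chi\le(1+\ln L)\chi_f$ (Lovász 1975).
- **(F4)** There is a constant $\beta\in(0,1/4]$ with the following property. For all large $\ell$ and all $b\le\beta\ell$, there is a function $c:\{0,1\}^\ell\times\{0,1\}^\ell\to\{0,1\}^b$, computable in time polynomial in $\ell$, such that
$$\big(c(X,Y),\,c(g(X),h(Y))\big)\quad\text{and}\quad\big(U_b,\,c(g(X),h(Y))\big)$$
have statistical distance at most $2^{-\beta\ell}$. This holds for all independent $X,Y$ of min-entropy at least $3\ell/4$ and all maps $g,h$ on $\{0,1\}^\ell$ of which at least one has no fixed point. Here $U_b$ is uniform and independent of $X,Y$.

Statement (F4) is Theorem 1.11 of Li (2023), with both entropy rates set to $3/4$ and the output truncated. Such a function is called a *two-source non-malleable extractor*.

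## 3 Related Work

The relevant literature falls into three groups.

The first group learns lifted actions with varying access to their arguments. SAM (Juba, Le, and Stern 2021) observes all arguments. Its basic version assumes injective substitutions. Bonet and Geffner (2020) need no arguments but take state graphs as input. Jansen, Gösgens, and Geffner (2025) and Gösgens, Jansen, and Geffner (2026) allow some arguments to be implicit in the preconditions. Balyo et al. (2024) and Reiter, Gebler, and Geffner (2026) learn from states and action names, using SAT and gradient descent respectively. Balyo et al. is the closest work to ours. We take from it the problem, the lower bound on the number of parameters given by the changed objects, and the idea of using that bound to force a bijective substitution.

The second group studies the complexity of learning grounded domains from non-redundant plans, with observed states (Bachor and Behnke 2024) or without them (Bachor, Dekker, and Behnke 2025). Those problems involve no substitutions.

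The third group supplies our tools. Grounding a given schema is related to edge-surjective homomorphism problems, many of which are NP-complete (Bodirsky, Kára, and Martin 2012). Our first reduction builds on this connection. Cygan et al. (2017) give tight ETH bounds for homomorphisms from a given graph, whereas here that graph must also be found. Two-source non-malleable extractors were introduced by Cheraghchi and Guruswami (2014). The idea of turning them into robustly rigid graphs is due to Goldreich and Wigderson (2021), and Lemma 2 adapts it to families of sparse relations. The amplification by graph products in Theorem 5 is a standard technique.

## 4 Action Model Synthesis

### 4.1 Task

Different action names can be treated separately, so we consider one name. An *instance* $I$ consists of a vocabulary, $n$ objects, and $m\ge1$ transitions $(S_i,S_i')$. Its size $|I|$ is the length of an encoding that lists all objects, predicates and states explicitly.

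A schema *explains* $I$ if, for every $i$, some substitution $\sigma_i$ turns $S_i$ into $S_i'$. Removing preconditions preserves this property, so we take $\mathit{pre}=\emptyset$. Let $k^*$ be the least number of parameters of an explaining schema. The *synthesis problem* asks, given $I$ and $k$, whether $k^*\le k$.

**Example.** Suppose that one transition adds a directed 6-cycle to the empty state and another adds a directed 3-cycle. The changes are not isomorphic. Still, a schema that adds a 6-cycle explains both, since a substitution can wrap it twice around the 3-cycle.

Our reductions produce *monotone* instances, in which $S_i\subseteq S_i'$ for all $i$.

**Lemma 1.** *A monotone instance is explained with $k$ parameters if and only if there are a set $A$ of atoms over $k$ parameters and substitutions $\sigma_i$ such that*
$$S_i'\setminus S_i\ \subseteq\ A\sigma_i\ \subseteq\ S_i'\qquad\text{for all } i. \tag{1}$$
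*If exactly $k$ objects occur in $S_i'\setminus S_i$, then $\sigma_i$ is a bijection onto them.*

*Proof.* The add effects of any explaining schema satisfy (1). Conversely, given (1), take $\mathit{add}=A$ and $\mathit{del}=\emptyset$. For the last statement, each of the $k$ objects must lie in the range of $\sigma_i$. ∎

A monotone instance over one binary predicate can be moved to any predicate $p$ of larger arity by replacing $(x,y)$ with $p(x,y,\dots,y)$. Solutions of (1) can be padded in the same way. Conversely, truncating atoms to their first two arguments gives a solution of the original instance. Thus $k^*$ is unchanged. Predicates that occur in no state have no influence on $k^*$.

### 4.2 Complexity

We first show that the problem is easy when the number of parameters is unrestricted. Let $s$ be the sum of the arities in $\mathcal P$.

**Theorem 1.** *The following takes polynomial time, even if the untyped vocabulary is part of the input: decide whether some schema explains $I$, and if so construct one with at most $\min\{3sm\,k^*,\,2|I|\}$ parameters.*

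*Proof.* Call a state *$p$-full* if it contains every fact of the predicate $p$. We claim that $I$ can be explained exactly when each $p$ satisfies two conditions:

(a) If some transition adds a $p$-fact, then every after-state contains a $p$-fact.

(b) If some transition deletes a $p$-fact and some after-state is $p$-full, then every after-state contains a $p$-fact.

"⇒" An add effect with predicate $p$ puts a $p$-fact into every after-state, which gives (a). Under the premise of (b), the schema has a delete effect with predicate $p$. Its image lies in the full after-state and must therefore be restored by an add effect with predicate $p$. This gives (b).

"⇐" For each $i$ and $p$, form an *add block* from the $p$-facts in $S_i'\setminus S_i$ and a *delete block* from those in $S_i\setminus S_i'$. Omit empty blocks. Each block has its own parameters $z_{j,o}$, one for every position $j$ and object $o$ occurring at that position in the block. A fact $p(o_1,\dots,o_a)$ yields the effect $p(z_{1,o_1},\dots,z_{a,o_a})$, with the sign of its block.

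Different positions use different parameters, so a substitution can collapse a whole block onto any one $p$-fact. If the premise of (b) holds for $p$, we also include a *guard*: an add effect with predicate $p$ on fresh, distinct parameters.

Define $\sigma_i$ as follows. In the blocks of transition $i$, map $z_{j,o}$ to $o$. Map each guard and each other add block onto a fact of $S_i'$, which is possible by (a) and (b). Collapse each other delete block onto a fact outside $S_i'$ if there is one. Otherwise collapse it onto the image of the guard.

All observed changes are now produced, and all add effects land in $S_i'$. Any delete effect that lands in $S_i'$ is overridden by a guard. Hence the transition is explained.

Fullness can be tested by counting, and a missing fact can be found among the first $|S_i'|+1$ tuples. The construction is therefore polynomial.

Let $\mu$ be the largest number of objects occurring in the changed facts of one transition. Then $\mu\le k^*$. If $\mu=0$, we have created no parameters. Otherwise we have created at most $2sm\mu+s\le3sm\,k^*$. Their number is also at most twice the number of argument occurrences in changed facts, hence at most $2|I|$. ∎

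With a bound on the number of parameters, arity decides the complexity.

**Theorem 2.** *Fix an untyped vocabulary. If all arities are at most one, the synthesis problem is in P. Otherwise it is NP-complete, even for a single monotone trace of two transitions starting in the empty state.*

*Proof.* By Theorem 1, we may assume $k\le2|I|$. There are then polynomially many atoms over the parameters. A schema and its substitutions form a polynomial witness, which is checked as in Balyo et al. (2024).

Suppose that all arities are at most one. The *role* of a parameter is the pair of sets of unary predicates that are added and deleted for it. There is a constant number $R$ of roles. Up to renaming, a schema is determined by its nullary effects and a vector $\vec c\in\{0,\dots,k\}^R$ counting the parameters of each role. We try all these polynomially many schemas and check the nullary effects directly.

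For a given transition, a substitution corresponds to a decomposition $\vec c=\sum_{o\in\mathit{Obj}}\vec c_o$. Whether the unary facts about $o$ come out correctly depends only on $\vec c_o$. Dynamic programming over the objects, with at most $(k+1)^R$ partial sums, decides whether a suitable decomposition exists.

For hardness, it suffices to use one binary predicate. We reduce from 3-colourability. Let $G=(V,E)$ have no isolated vertices and contain a triangle. This can be arranged without changing 3-colourability. Regard $E$ as a symmetric relation. Let $T$ consist of the six ordered pairs of distinct elements of a set of three new objects. Take the trace
$$\emptyset\ \longrightarrow\ T\ \longrightarrow\ T\cup E,\qquad k=|V|.$$

"⇒" Given a 3-colouring, use $V$ as the parameters and set $A=E$. Let $\sigma_1$ be the colouring and $\sigma_2$ the identity. The triangle ensures that $A\sigma_1=T$, so (1) holds.

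"⇐" By Lemma 1, $\sigma_2$ is a bijection onto $V$. After renaming the parameters, $E\subseteq A$. The inclusion $A\sigma_1\subseteq T$ says that $\sigma_1$ is a proper 3-colouring. ∎

### 4.3 Running Time

Exhaustive search pays once for choosing the effects and again for choosing substitutions. Under ETH, both costs are necessary.

**Theorem 3.** *Fix an untyped vocabulary of maximum arity $r\ge2$. The synthesis problem can be solved in time $2^{O(k^r)}n^k|I|^{O(1)}$. Under ETH, it cannot be solved*

1. *in time $2^{o(k^r)}|I|^{O(k)}$, even when $n=O(k)$; or*
2. *in time $f(k)|I|^{o(k)}$ for a computable $f$, even when $m=2$.*

*Both lower bounds also hold if substitutions must be injective.*

*Proof.* There are $2^{O(k^r)}$ schemas on $k$ parameters. For each schema and transition, we can try all $n^k$ substitutions.

*Part 1.* Let $\varphi$ be a 3-CNF formula with $\nu$ variables and no repeated clauses. We use one predicate of arity $r$. Put $d=\lceil\nu^{1/r}\rceil$ and $k=3r(d+1)$, and define
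$$B_j=\{3(r+(j-1)d+i): i\in[d]\}\qquad(j\in[r]).$$
Assign a different tuple $t_x\in B_1\times\dots\times B_r$ to each variable $x$. Obtain $t_{\bar x}$ from $t_x$ by decreasing its last entry by one. Let
$$\Gamma=\{(i,i+1,\dots,i+r-1):1\le i\le k-r+1\},\qquad T=\Gamma\cup\{t_\lambda:\lambda\text{ a literal}\}.$$
Every tuple in $T$ is strictly increasing. The entries of each $t_\lambda$ exceed $r$, and consecutive entries differ by at least two. We create three kinds of transitions.

*The frame transition* is $(T\setminus\Gamma,\,T)$. All of $[k]$ occurs in $\Gamma$. By Lemma 1, we may name the parameters $1,\dots,k$ so that this transition is grounded by the identity. It then requires exactly
$$\Gamma\subseteq A\subseteq T.$$
We assume this from now on.

*The transition for a variable $x$* has as its after-state all strictly increasing $r$-tuples over $[k+1]$. Its before-state lacks only $t_x$. We claim that it can be grounded exactly when $t_x\in A$ or $t_{\bar x}\in A$.

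Since $\Gamma\subseteq A$, any grounding is a strictly increasing map $[k]\to[k+1]$. It sends each $i$ to $i$ or $i+1$. Each entry of a preimage of $t_x$ is thus equal to, or one less than, the corresponding entry of $t_x$. Such a tuple is not in $\Gamma$, because its consecutive entries differ by at least two. It is therefore some $t_\lambda$. The first $r-1$ entries of $t_\lambda$ are multiples of three, so they agree with those of $t_x$. Hence $\lambda\in\{x,\bar x\}$.

Conversely, if $t_x\in A$, use the identity. If $t_{\bar x}\in A$, let $i_0$ be its last entry. Fix all $i<i_0$ and map each $i\ge i_0$ to $i+1$. This proves the claim.

*The transition for a clause $\lambda_1\vee\lambda_2\vee\lambda_3$* uses the objects $1,\dots,r$ and three branches of objects $(i,j)$, where $r<i\le k$ and $j\in[3]$. Let $\iota_j(i)=i$ for $i\le r$ and $\iota_j(i)=(i,j)$ otherwise. The after-state is
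$$\bigcup_{j=1}^3\big(T\setminus\{t_{\bar\lambda_j}\}\big)\iota_j .$$
The before-state lacks only $(1,\dots,r)$. We claim that this transition can be grounded exactly when $t_{\bar\lambda_j}\notin A$ for some $j$.

If so, $\iota_j$ is a grounding. Conversely, say that $\iota_j(i)$ has *level* $i$. Levels strictly increase within each fact, and no fact meets two branches. Since $\Gamma\subseteq A$, a grounding must send parameter $i$ to level $i$ and stay on one branch. It therefore equals some $\iota_j$. The fact $t_{\bar\lambda_j}\iota_j$ is absent from the after-state, so $t_{\bar\lambda_j}\notin A$.

"⇒" A satisfying assignment gives the solution $A=\Gamma\cup\{t_\lambda:\lambda\text{ is true}\}$, with injective substitutions.

"⇐" Given a solution, make $x$ true exactly when $t_x\in A$. Each clause has a literal $\lambda$ with $t_{\bar\lambda}\notin A$. If $\lambda=\bar x$, then $x$ is false. If $\lambda=x$, the transition for $x$ forces $t_x\in A$, so $x$ is true. Thus $\varphi$ is satisfied.

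The instance has $n=O(k)$, $|I|=k^{O(1)}$ and $k^r=O(\nu)$. Since $k\log k=o(k^r)$, an algorithm as in Part 1 would decide $\varphi$ in time $2^{o(\nu)}$.

*Part 2.* Given a graph $G$ and a number $\kappa$, add two vertices $a,b$, each adjacent to all other vertices. Let $E^+$ be the resulting symmetric edge relation, and put $k=\kappa+2$. The first transition adds to the empty state all ordered pairs of distinct elements of a $k$-element set. The second is $(E^+\setminus\{(a,b)\},\,E^+)$.

By Lemma 1, the first transition forces $A$ to be the complete loopless graph on the parameters. A grounding of the second is then precisely an injective enumeration of a $k$-clique containing $a$ and $b$. It exists exactly when $G$ has a $\kappa$-clique. Now apply (F1). ∎

### 4.4 Approximation

For a fixed vocabulary, Theorem 1 gives the approximation factor $O(m)$ by assigning separate parameters to every transition. We show that this is nearly optimal.

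#### Relations That Cannot Imitate Each Other

We need relations for which no substantial part of one can be mapped into another by a map that is injective on the first argument.

**Lemma 2.** *Given $N\ge2$, one can compute in time $N^{O(1)}$ positive integers $D,\Delta$ and relations $C_1,\dots,C_N\subseteq[D]^2$ with the following properties, where $\gamma=2^{-28}N^{-10}$.*

1. *Each $C_u$ has at least $D\Delta/4$ pairs, and at most $\Delta$ in any row or column.*
2. *Let $u\ne w$, let $g$ be an injective partial map on $[D]$, and let $h:[D]\to[D]$ be arbitrary. Then at most $\gamma D\Delta$ pairs $(x,y)\in C_w$ satisfy $x\in\operatorname{dom}g$ and $(g(x),h(y))\in C_u$.*

*Proof.* Let $q=2^b$ be the least power of two with $q\ge5/\gamma$. Apply (F4), taking the least admissible $\ell\ge2b/\beta$. Put
$$D=2^\ell,\qquad\Delta=2D/q,\qquad\eta=D^{-\beta}\le q^{-2}.$$
Then $D=N^{O(1)}$, so we can tabulate $c$ as a map $[D]^2\to[q]$. In particular, (F4) implies that $c(X,Y)$ is within distance $\eta$ of uniform for all sources covered by (F4).

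Call a row or column *$u$-bad* if $c$ takes the value $u$ more than $\Delta$ times in it, and *$u$-good* otherwise. Fewer than $\eta D$ rows are $u$-bad. Otherwise, let $X$ be uniform on these rows and $Y$ uniform on $[D]$. Both have min-entropy at least $3\ell/4$, yet $\Pr[c(X,Y)=u]>2/q>1/q+\eta$. The same argument applies to columns.

Let $C_u$ consist of the pairs of value $u$ whose row and column are both $u$-good. Then
$$|C_u|\ge D^2(1/q-3\eta)\ge D^2/(2q)=D\Delta/4,$$
which proves Property 1.

Consider a pair counted in Property 2. Its column $h(y)$ is $u$-good. Since $u\ne w$, either $g(x)\ne x$, or $g(x)=x$ and $h(y)\ne y$. We define total maps for these two cases.

- Let $g_1$ agree with $g$ wherever $g(x)$ is defined and differs from $x$. Elsewhere let $g_1$ be the cyclic shift of $[D]$. Let $h_1$ agree with $h$ wherever $h(y)$ is $u$-good, and take any $u$-good value elsewhere.
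- Let $g_2$ be the identity. Let $h_2$ agree with $h$ wherever $h(y)$ is $u$-good and differs from $y$. Elsewhere let $h_2(y)$ be a $u$-good column different from $y$.

Every counted pair satisfies $c(x,y)=w$ and $c(g_i(x),h_i(y))=u$ for some $i\in\{1,2\}$. The maps $g_1$ and $h_2$ have no fixed points, so (F4) applies in both cases.

Each $g_i$ is at most two-to-one, and each $h_i$ takes only $u$-good values. For independent uniform $X,Y$, this gives
$$\Pr[c(g_i(X),h_i(Y))=u]\le2\Delta/D=4/q.$$
By (F4),
$$\Pr[c(X,Y)=w\ \text{ and }\ c(g_i(X),h_i(Y))=u]\le4/q^2+\eta\le5/q^2.$$
The number of counted pairs is at most $10D^2/q^2=5D\Delta/q\le\gamma D\Delta$. ∎

#### A Fixed Vocabulary

**Theorem 4.** *Fix $\varepsilon>0$ and a vocabulary containing a predicate of arity at least two. The following is NP-hard: given a single monotone trace of $m$ transitions starting in the empty state, approximate $k^*$ within a factor $m^{1-\varepsilon}$.*

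*Proof.* It suffices to use one binary predicate. Let $M$ be a 0/1 matrix with $m$ rows, none of them zero, and Boolean rank $\rho$. Let $N$ be the maximum of 2 and the two dimensions of $M$. Note that $\rho\le m\le N$. Take $D,\Delta,C_1,\dots,C_N$ from Lemma 2.

For each row $v$, introduce objects $a^v_x$ and $b^v_y$ for $x,y\in[D]$. Define
$$H_v=\{(a^v_x,b^v_y):(x,y)\in C_u\text{ for some }u\text{ with }M_{vu}=1\}.$$
The trace starts in the empty state, and transition $v$ adds $H_v$. Its size is polynomial in $N$. We will prove
$$\frac{D\rho}{44\ln N}\ \le\ k^*\ \le\ 2D\rho. \tag{2}$$

*From rectangles to a schema.* Let $I_j\times J_j$, for $j\in[\rho]$, be rectangles covering the ones of $M$. Introduce parameters $\alpha^j_x$ and $\omega^j_y$ for $x,y\in[D]$. Include the effect $(\alpha^j_x,\omega^j_y)$ whenever $(x,y)\in C_u$ for some $u\in J_j$.

Consider transition $v$. If $v\in I_j$, map $\alpha^j_x$ to $a^v_x$ and $\omega^j_y$ to $b^v_y$. Otherwise map all $\alpha^j_x$ to the first argument, and all $\omega^j_y$ to the second argument, of one fact in $H_v$. The image of the effects is exactly $H_v$. This proves the upper bound in (2).

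*From a schema to rectangles.* Take a solution $A,\sigma_1,\dots,\sigma_m$ of (1) with $K=k^*$ parameters. By the upper bound, $K\le2DN$.

Let $e=(v,u)$ be a 1-entry of $M$. For each $(x,y)\in C_u$, choose one effect that $\sigma_v$ maps to $(a^v_x,b^v_y)$. Call the set of chosen effects $W_e$. Let $\deg_e(z)$ count the effects in $W_e$ with first argument $z$. Property 1 gives
$$\sum_z\deg_e(z)\ge D\Delta/4,\qquad\sum_{z:\,\sigma_v(z)=a^v_x}\deg_e(z)\le\Delta\quad\text{for each }x. \tag{3}$$

Define
$$U_e=\{z:\deg_e(z)\ge\Delta/(16N)\}.$$
Parameters outside $U_e$ contribute at most $K\Delta/(16N)\le D\Delta/8$ to the first sum in (3). Each parameter contributes at most $\Delta$, so $|U_e|\ge D/8$. Also by (3), $\sigma_v$ maps $U_e$ into $\{a^v_x:x\in[D]\}$ and is at most $16N$-to-one on $U_e$.

**Claim.** *If $e=(v,u)$ and $f=(v',w)$ are 1-entries and $M_{vw}=0$, then $|U_e\cap U_f|\le D/(16N^2)$.*

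Suppose that the intersection is larger. Repeatedly choose a parameter in it and discard all parameters that have the same image under $\sigma_v$ or the same image under $\sigma_{v'}$. Each step removes at most $32N$ parameters. We obtain a set $Z\subseteq U_e\cap U_f$ on which both substitutions are injective, with
$$|Z|\ge D/(2^9N^3).$$
Let $F$ be the set of effects in $W_f$ whose first argument lies in $Z$. Since $Z\subseteq U_f$,
$$|F|\ge D\Delta/(2^{13}N^4).$$

For $y\in[D]$, let $F_y$ contain the effects in $F$ whose second argument is sent to $b^{v'}_y$ by $\sigma_{v'}$. Let $k_y$ be the number of parameters that $\sigma_{v'}$ sends to $b^{v'}_y$. We have $|F_y|\le\Delta$ and $\sum_yk_y\le K$.

For each nonempty $F_y$, some parameter $z_y$ is the second argument of at least $|F_y|/k_y$ of its effects. Keep only these effects, and call the resulting subset $F'$. Summing over nonempty $F_y$, the Cauchy–Schwarz inequality gives
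$$|F|^2\le\Big(\sum_y\frac{|F_y|^2}{k_y}\Big)\Big(\sum_yk_y\Big)\le\Delta\,|F'|\,K.$$
Hence $|F'|\ge D\Delta/(2^{27}N^9)$.

For each $z\in Z$, write $\sigma_{v'}(z)=a^{v'}_x$ and $\sigma_v(z)=a^v_{x'}$, and set $g(x)=x'$. This defines an injective partial map $g$.

By (1), $\sigma_v$ sends each effect $(z,z_y)\in F'$ into $H_1\cup\dots\cup H_v$. The image has a first argument of the form $a^v_{x'}$, so it lies in $H_v$. We can therefore define $h(y)$ by $\sigma_v(z_y)=b^v_{h(y)}$. Where $F_y$ is empty, define $h(y)$ arbitrarily.

The effects in $F'$ correspond to distinct pairs $(x,y)\in C_w$. For each of them, $(g(x),h(y))\in C_{u'}$ for some $u'$ with $M_{vu'}=1$. Since $M_{vw}=0$, we have $u'\ne w$. One such $u'$ receives at least
$$|F'|/N\ge D\Delta/(2^{27}N^{10})>\gamma D\Delta$$
pairs. This contradicts Property 2 and proves the claim.

Say that 1-entries $(v,u)$ and $(v',w)$ *conflict* if $M_{vw}=0$ or $M_{v'u}=0$. By symmetry, the claim applies to every conflicting pair. Obtain $U'_e$ from $U_e$ by removing $U_f$ for every $f$ that conflicts with $e$. There are at most $N^2$ entries, so
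$$|U'_e|\ge D/8-D/16=D/16.$$

For a parameter $z$, the entries $e$ with $z\in U'_e$ are pairwise non-conflicting. Their rows and columns therefore span an all-ones rectangle, possibly empty. We have found $K$ rectangles, counted with multiplicity, that cover each 1-entry at least $D/16$ times.

Choose $t=\lfloor32(K/D)\ln N\rfloor+1$ of them independently and uniformly. A given 1-entry stays uncovered with probability at most $\exp(-tD/(16K))<N^{-2}$. Thus some choice covers all ones, and $\rho\le t$. Since $K\ge D/8$ and $N\ge2$, we have $t\le44(K/D)\ln N$. This proves (2).

Finally, suppose that $k^*\le\hat k\le m^{1-\varepsilon}k^*$, where we may assume $\varepsilon<1$. By (2), the number $44(\hat k/D)\ln N$ approximates $\rho$ within $88N^{1-\varepsilon}\ln N$. For large $N$, this factor is below $N^{1-\varepsilon/2}$. The theorem follows from (F2). ∎

#### A Vocabulary in the Input

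If the vocabulary may grow, unary predicates suffice for hardness. The factor $2|I|$ of Theorem 1 is then nearly optimal.

**Theorem 5.** *Let the vocabulary be part of the input and contain only unary predicates.*

1. *For every fixed $k\ge2$, the synthesis problem is NP-complete, even with three objects.*
2. *For every $\varepsilon>0$, approximating $k^*$ within $|I|^{1-\varepsilon}$ is NP-hard, even with two objects.*

*Proof.* Take a hypergraph on a vertex set $V$ of size $L$, with edges of size two or three. A set of vertices is *independent* if it contains no edge. Fix $t\ge1$ and introduce a predicate $p_{\vec v}$ for each $\vec v\in V^t$.

The first transition adds all facts $p_{\vec v}(1)$ to the empty state. For each $j\in[t]$ and each edge $e=\{e_1,\dots,e_{|e|}\}$, a further transition has both its states equal to
$$\{p_{\vec v}(o):o\in[\,|e|\,],\ v_j\ne e_o\}.$$

For a set $A$ of effects and a parameter $z$, let $V_z=\{\vec v:p_{\vec v}(z)\in A\}$. The first transition can be grounded exactly when the sets $V_z$ cover $V^t$. The transition for $(j,e)$ can be grounded exactly when the $j$-th projection of each $V_z$ misses a vertex of $e$. Hence $k^*$ is the least size of a cover of $V^t$ by sets all of whose projections are independent.

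For $t=1$, this is the chromatic number of the hypergraph. Part 1 follows from the NP-completeness of 2-colouring hypergraphs with edges of size at most three, and of $k$-colouring graphs for $k\ge3$. Membership in NP is immediate.

For Part 2, use a graph, so that two objects suffice. Products of colour classes give $k^*\le\chi^t$. By linear programming duality, there are nonnegative vertex weights with total $\chi_f$ under which each independent set has weight at most one. Under the product weights, $V^t$ has weight $\chi_f^t$ and each $V_z$ has weight at most one. By (F3),
$$\frac{\chi}{1+\ln L}\le(k^*)^{1/t}\le\chi.$$

Fix $t\ge6/\varepsilon$, assuming $\varepsilon<1$. For large $L$, we have $|I|\le L^{t+3}$. An $|I|^{1-\varepsilon}$-approximation of $k^*$ would thus approximate $\chi$ within
$$(1+\ln L)L^{(1+3/t)(1-\varepsilon)}\le(1+\ln L)L^{1-\varepsilon/2},$$
which is NP-hard by (F3). ∎

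## 5 Limitations of the Results

**Restrictions on groundings.** Two restrictions are common in action model learning: substitutions are injective, and every grounded effect actually changes the state. Neither removes NP-hardness alone. The solutions constructed in Theorem 3 obey the first, and those in Theorems 2 and 4 obey the second. If both are imposed, the effects must be an isomorphic copy of the change in every transition. The search then reduces to isomorphism testing, so the bound of Balyo et al. is the right one for that case.

**Scope of the algorithms.** Our upper bounds are stated for untyped predicates. The construction in Theorem 1 relies on non-injective substitutions, and the approximation results concern that setting.

**Worst-case instances.** The reductions for a fixed vocabulary use actions with many parameters. They are consistent with the good performance reported for L1 on benchmarks with small actions. Theorem 5 shows that few parameters alone do not guarantee tractability, but its instances have many predicates and include transitions that change nothing.

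## 6 Conclusion

We have shown that synthesising an action with a bounded number of parameters is NP-complete, which answers the question of Balyo et al. (2024). For fixed untyped vocabularies, hardness begins exactly at arity two. From that arity on, exhaustive search has optimal exponents up to constant factors under ETH. Unless P = NP, giving each transition its own parameters is also an optimal polynomial-time approximation, up to a factor $m^\varepsilon$.

Two questions remain open. For a fixed vocabulary, we do not know the best approximation guarantee expressed in terms of $k^*$ alone. We also do not know the best constant factor when the number of transitions is fixed.
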